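# Transitive Roles under the Łukasiewicz Norm: Approximate Reasoning in PSPACE and an Exact Characterization of Degrees

Claude

*Autonomous unpublished manuscript*

## Abstract

Tableau algorithms for expressive fuzzy Description Logics (DLs) terminate by blocking, which relies on there being finitely many membership degrees. Under the Łukasiewicz norm this property is lost, and exact reasoning with transitive roles is undecidable. We study fuzzy $\mathcal{SHIN}$ without a TBox, with the Łukasiewicz norm used both for the constructors and for transitivity. We first show that approximate reasoning needs no blocking: ABox consistency up to a tolerance $2^{-n}$ is PSPACE-complete, with $n$ and number restrictions in unary. We then determine exactly what the logic can infer about one individual. A function gives the best bound on some concept, in terms of the degrees of finitely many concept names, if and only if it is Lipschitz continuous and can be approximated to within $O(1/N)$ in LOGCFL, with $N$ in unary. One transitive role and quantifier depth two suffice for all these functions. With a universal role, the same characterization holds with P in place of LOGCFL.

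## 1. Introduction

An application that handles vague knowledge usually expects a number from its reasoner. An image analysis system, for example, may find that a region is red to degree $a_1$ and round to degree $a_2$. It then asks for the best bound on the degree to which the region belongs to a complex concept, which may involve a transitive role such as $\mathsf{isPartOf}$. The answer is a function of $(a_1,a_2)$. We call it the *degree function* of the concept.

Stoilos, Stamou, Pan, Tzouvaras and Horrocks (2007) gave decision procedures for fuzzy $\mathcal{SI}$ and fuzzy $\mathcal{SHIN}$ under the minimum norm. There, every best bound is an input degree, the complement of one, or one of $0,\frac12,1$. They left open how to block with transitive roles under other norms, and how to reason in the resulting versions of $\mathcal{SI}$ and $\mathcal{SHIN}$. For the Łukasiewicz norm, later results were negative. Reasoning is undecidable with general concept inclusions, or GCIs (Cerami & Straccia, 2013), and consequence is undecidable over a transitive relation (Vidal, 2021). These results do not say what the best bounds are, or what it costs to approximate them.

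We answer both questions for f$_L$-$\mathcal{SHIN}$, the version that uses the Łukasiewicz norm throughout, including in the definition of transitivity. Knowledge bases consist of an ABox and an RBox, and number restrictions are written in unary.

1. **Blocking can be replaced by a depth bound.** To test consistency up to a tolerance $2^{-n}$, it suffices to stop the tableau at depth $O(s(n+\log s))$, where $s$ bounds the size of the concepts. The problem is PSPACE-complete for $n$ in unary (Theorem 4.5 and Corollary 5.8). In contrast, crisp $\mathcal{SHIN}$ is EXPTIME-complete (Tobies, 2001), and the approximate problem is EXPTIME-hard under the minimum and product norms with negation $1-a$ (Proposition 6.2).

2. **The degree functions form a complexity class.** They are exactly the Lipschitz functions that can be approximated to within $O(1/N)$ in LOGCFL, for $N$ in unary (Theorem 5.6). Thus $a_1a_2$, $\sin a_1$ and the constant $\pi/4$ are *exact* best bounds, although every connective is piecewise linear. One transitive role yields all of these functions. Inverse roles, role hierarchies and number restrictions add none.

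3. **A universal role changes LOGCFL to P** (Theorem 6.1). Such a role allows a concept to refer to the degree to which a GCI holds.

Section 2 recalls the tools we use, and Section 3 defines the logic. Section 4 presents the algorithm. Section 5 shows how to compute with one transitive role and proves the characterization. Section 6 treats the universal role and other norms. Section 7 reviews related work, and Section 8 concludes.

## 2. Preliminaries

### 2.1 The Łukasiewicz Operations

The Łukasiewicz norm is $a\otimes b=\max(0,a+b-1)$. We call $1-a$ the *cost* of the degree $a$. Under $\otimes$, costs add until they reach $1$. The set $G_N=\{0,\frac1N,\dots,1\}$ is closed under $\otimes$ and under $a\mapsto1-a$. Vectors are always measured in the maximum norm.

**Theorem 2.1 (McNaughton, 1951).** *Every continuous function $[0,1]^k\to[0,1]$ that consists of finitely many affine pieces with integer coefficients is given by a term in $\otimes$, $a\mapsto 1-a$ and $1$.*

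The distance from a point to a nonempty finite union $X$ of rational polytopes is continuous. By linear programming duality, it has finitely many rational affine pieces. Hence Theorem 2.1 applies to $\min(1,\kappa\cdot\mathrm{dist}(\cdot,X))$ for suitable, arbitrarily large integers $\kappa$.

### 2.2 LOGCFL and Real Functions

LOGCFL is the class of languages that are logspace reducible to a context-free language. It lies between NL and NC$^2$.

**Theorem 2.2.** *The following are equivalent.*

1. *A language is in LOGCFL.*
2. *It is accepted by an alternating logspace machine with accepting computation trees of polynomial size (Ruzzo, 1980).*
3. *It has logspace-uniform circuits of polynomial size and logarithmic depth, with unbounded OR gates, binary AND gates, and negations only at the inputs (Venkateswaran, 1991).*
4. *Its complement is in LOGCFL (Borodin et al., 1989).*

**Definition 2.3.** Let $\mathcal K$ be LOGCFL or P, and let $k\ge0$. A function $f:[0,1]^k\to[0,1]$ is *$\mathcal K$-computable* if there are integers $F(N,b)\in\{0,\dots,N\}$, for $N\geq1$ and $b\in\{0,\dots,N\}^k$, such that

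- $|F(N,b)/N-f(b/N)|=O(1/N)$, uniformly in $b$, and
- the set $\{(N,b,j): 0\le j\le F(N,b)\}$, with all numbers in unary, is in $\mathcal K$.

By closure under complement, $1-f$ is $\mathcal K$-computable whenever $f$ is.

## 3. The f$_L$-$\mathcal{SHIN}$ DL

A *role* is a role name or the inverse of one, and $\mathsf{Inv}(R)$ is the inverse of $R$. An *RBox* $\mathcal R$ is a finite set of axioms $R\sqsubseteq S$ and $\mathsf{Trans}(R)$. We assume that it is closed under taking inverses, and write $\sqsubseteq^*$ for the reflexive-transitive closure of $\sqsubseteq$. A role $P$ is *transitive* if $\mathsf{Trans}(P)\in\mathcal R$. A role $S$ is *simple* if there is no transitive $P\sqsubseteq^*S$.

An interpretation $\mathcal I$ maps concept names to functions $\Delta^{\mathcal I}\to[0,1]$, role names to functions $\Delta^{\mathcal I}\times\Delta^{\mathcal I}\to[0,1]$, and individual names to elements. Inverse roles are interpreted by exchanging arguments. The table gives the concepts, with the semantics of Straccia (2005b) for the norm $\otimes$. Here $S$ is simple, $p\ge1$ and $\sup\emptyset=0$.

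| Concept | Degree at $x$ | Size |
|---|---|---|
| $\top$ | $1$ | $1$ |
| $A$ | $A^{\mathcal I}(x)$ | $1$ |
| $\neg C$ | $1-C^{\mathcal I}(x)$ | $\lvert C\rvert+1$ |
| $C\sqcap D$ | $C^{\mathcal I}(x)\otimes D^{\mathcal I}(x)$ | $\lvert C\rvert+\lvert D\rvert+1$ |
| $\exists R.C$ | $\sup_y R^{\mathcal I}(x,y)\otimes C^{\mathcal I}(y)$ | $\lvert C\rvert+1$ |
| $\geq pS$ | $\sup_{y_1,\dots,y_p\text{ distinct}}\bigotimes_i S^{\mathcal I}(x,y_i)$ | $p$ |

The constructors $\bot,\sqcup,\forall,\leq$ are defined by duality. The fragment f$_L$-$\mathcal S$ has no inverse roles, role inclusions or number restrictions. The fragment f$_L$-$\mathcal{ALC}$ also has no transitivity axioms.

An interpretation satisfies $R\sqsubseteq S$ if $R^{\mathcal I}\le S^{\mathcal I}$. It satisfies $\mathsf{Trans}(R)$ if
$$R^{\mathcal I}(x,z)\ge R^{\mathcal I}(x,y)\otimes R^{\mathcal I}(y,z)\quad\text{for all }x,y,z.$$
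In other words, the costs of a transitive role obey the triangle inequality.

An *ABox* $\mathcal A$ is a finite nonempty set of inequalities $o\not\doteq o'$ and of fuzzy assertions $(o:C)\bowtie q$ and $(\langle o,o'\rangle:R)\bowtie q$. Here $\bowtie$ is $\ge$ or $\le$, and $q\in[0,1]$ is a rational written in binary.

**Definition 3.1.** An ABox $\mathcal A$ is *$\varepsilon$-consistent* w.r.t. $\mathcal R$ if some model of $\mathcal R$ satisfies all the inequalities $o\not\doteq o'$ of $\mathcal A$ and violates no fuzzy assertion by more than $\varepsilon$. It is *consistent* if it is $0$-consistent.

In the *approximate consistency problem*, the input is $\mathcal A$, $\mathcal R$ and a number $n$ in unary. An algorithm must accept if $\mathcal A$ is consistent, and must reject if $\mathcal A$ is not $2^{-n}$-consistent.

**Definition 3.2.** Fix an RBox $\mathcal R$ and distinct concept names $A_1,\dots,A_k$. The *degree function* of a concept $C$ is
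$$f_C(a)=\sup\{C^{\mathcal I}(x):\ \mathcal I\models\mathcal R,\ x\in\Delta^{\mathcal I},\ A_i^{\mathcal I}(x)=a_i\text{ for }1\le i\le k\}.$$

The concept $C$ may contain further names. The value $f_C(a)$ is the least upper bound of $o:C$, in the sense of Straccia (2001), given the assertions $(o:A_i)=a_i$. The greatest lower bound is $1-f_{\neg C}(a)$.

**Lemma 3.3.** *If two interpretations with the same domain differ by at most $\varepsilon$ on all concept and role names, then they differ by at most $|C|\varepsilon$ on $C$. In particular, $f_C$ is $|C|$-Lipschitz.*

*Proof.* The first claim follows by induction on $C$, since $\otimes$ is 1-Lipschitz in each argument. For the second, change the values $A_i^{\mathcal I}(x)$, which does not affect $\mathcal R$. ∎

## 4. Reasoning with Transitive Roles without Blocking

A transitive role carries a restriction arbitrarily far, but the restriction weakens with the cost of the path. Once it has weakened, the next edge may cost more. This effect compounds.

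**Example 4.1.** Let $R$ be transitive, and consider the assertions $(o:\exists R.\top)\ge1$ and $(o:\forall R.\exists R.\top)\ge1$. Put $\varepsilon=2^{-n}$. Take a path $o=x_0,\dots,x_n$ in which the edge leaving $x_t$ costs $2^t\varepsilon$, and close it transitively. At $x_t$ the concept $\exists R.\top$ has degree $1-2^t\varepsilon$, and reaching $x_t$ costs $(2^t-1)\varepsilon$. So both assertions hold up to $\varepsilon$, although the path ends after $n$ steps.

We now do the same for an arbitrary ABox $\mathcal A$ and RBox $\mathcal R$. Only roles that occur in them, and their inverses, are considered. Let $\mathit{sub}$ contain the subconcepts of $\mathcal A$, together with $\exists P.D$ whenever $\exists R.D$ is a subconcept and $P\sqsubseteq^*R$ is transitive. Let $s\ge1$ bound the sizes of these concepts.

**Definition 4.2.** Let $N\ge1$ and $T=2s\lceil\log_2N\rceil$. An *$N$-tableau* is a forest of depth at most $T$ in which every node has at most $s\cdot|\mathit{sub}|$ children. Two nodes are *neighbours* if one is a child of the other, or if both are roots, possibly equal. The forest carries

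- a map $\mathcal V$ from the individuals of $\mathcal A$ onto the roots,
- degrees $\mathcal L(x,D)\in G_N$ for $D\in\mathit{sub}$, and
- degrees $\mathcal E(R,x,y)\in G_N$, which are $0$ unless $x$ and $y$ are neighbours.

The following conditions must hold for all nodes and all concepts in $\mathit{sub}$.

1. $\mathcal E(R,x,y)=\mathcal E(\mathsf{Inv}(R),y,x)$, and $\mathcal E(R,x,y)\le\mathcal E(S,x,y)$ if $R\sqsubseteq^*S$.
2. $\mathcal L(x,\cdot)$ respects the semantics of $\top$, $\neg$ and $\sqcap$.
3. $\mathcal L(x,\exists R.D)\ge\mathcal E(R,x,y)\otimes\mathcal L(y,D)$. For every transitive $P\sqsubseteq^*R$, also $\mathcal L(x,\exists R.D)\ge\mathcal E(P,x,y)\otimes\mathcal L(y,\exists P.D)$.
4. If $x$ has depth less than $T$, then
$$\mathcal L(x,\exists R.D)=\max_y\mathcal E(R,x,y)\otimes\mathcal L(y,D),\qquad \mathcal L(x,\geq pS)=\max_{y_1,\dots,y_p\text{ distinct}}\bigotimes_i\mathcal E(S,x,y_i).$$
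5. $\mathcal E(P,x,z)\ge\mathcal E(P,x,y)\otimes\mathcal E(P,y,z)$ whenever $P$ is transitive and $x,z$ are roots.
6. Read through $\mathcal V$, $\mathcal L$ and $\mathcal E$, the inequalities of $\mathcal A$ hold, and its fuzzy assertions hold up to $s/N$.

Nodes at depth $T$ need no witnesses, and their labels need not repeat earlier ones.

**Lemma 4.3 (Soundness).** *If $\mathcal A$ has an $N$-tableau, then it is $3s/N$-consistent w.r.t. $\mathcal R$, in a finite interpretation.*

*Proof.* For a node $x$ of depth $t$, put
$$e(x)=\frac1N\Big(1+\frac1{2s}\Big)^t.$$
Since $(1+\frac1{2s})^{2s}\ge2$, we have $e(x)\ge1$ at depth $T$. Discount the edges by setting
$$\mathcal E'(R,x,y)=\max\big(0,\ \mathcal E(R,x,y)-2s\,|e(x)-e(y)|\big).$$
Edges between roots are unchanged. The discount between a parent and its child is the value of $e$ at the parent. So every edge at $x$ loses at most $e(x)$.

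*The interpretation.* An *$R$-walk* is either a single step labelled $R$, or a nonempty walk whose steps are all labelled by one transitive $P\sqsubseteq^*R$. Its *weight* is the $\otimes$-product of the $\mathcal E'$-degrees of its steps. Let the domain of $\mathcal J$ be the set of nodes. Interpret individuals by $\mathcal V$ and concept names by $\mathcal L$. Let $R^{\mathcal J}(x,y)$ be the largest weight of an $R$-walk from $x$ to $y$.

By Condition 1, this respects inverses and role inclusions. If $R$ is transitive, any $R$-walk can be relabelled by $R$ without losing weight, and such walks can be concatenated. Hence $\mathcal J\models\mathcal R$.

*Concepts.* We show by induction on $|C|$ that, for all $C\in\mathit{sub}$ and all nodes $x$,
$$|C^{\mathcal J}(x)-\mathcal L(x,C)|\le2|C|\,e(x).\tag{1}$$
This is trivial at depth $T$, so let $x$ have smaller depth. The cases of $\top$, names, $\neg$ and $\sqcap$ are immediate. For a simple role $S$ we have $S^{\mathcal J}(x,y)=\mathcal E'(S,x,y)$. By Condition 4, the error for $\geq pS$ is therefore at most $p\,e(x)$.

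Let $C=\exists R.D$. For the lower bound, we may assume $\mathcal L(x,C)>0$. Take the neighbour $y$ provided by Condition 4. Passing to $\mathcal J$ loses at most
$$e(x)+2|D|\,e(y)\le e(x)+2|D|\Big(1+\frac1{2s}\Big)e(x)\le(2|D|+2)\,e(x).$$

For the upper bound, take an $R$-walk of positive weight from $x$ to any node $y$. Let $c$ be the sum of the costs of its steps before discounting. Applying Condition 3 along the walk gives $\mathcal L(x,C)\ge\mathcal L(y,D)-c$. As the weight is positive, no discount was truncated. By the triangle inequality, the weight is at most $1-c-2s|e(x)-e(y)|$. The contribution of this walk to $C^{\mathcal J}(x)$ is thus $0$ or at most
$$\mathcal L(y,D)+2|D|\,e(y)-c-2s\,|e(x)-e(y)|\ \le\ \mathcal L(x,C)+2|D|\,e(x),$$
because $|D|\le s$. This proves (1). At a root, the error is at most $2s/N$.

*Role assertions.* For roots $x,z$ we claim that $R^{\mathcal J}(x,z)=\mathcal E(R,x,z)$. The single step gives $\ge$. Conversely, consider a walk of positive weight labelled by a transitive $P\sqsubseteq^*R$. It splits into steps between roots and excursions below a root. An excursion leaves a root $v$ through a child $y$ and returns through the same child. Its weight is at most $\mathcal E(P,v,y)\otimes\mathcal E(P,y,v)\le\mathcal E(P,v,v)$, by Condition 5. Applying Condition 5 among the roots bounds the whole weight by $\mathcal E(P,x,z)\le\mathcal E(R,x,z)$.

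The lemma now follows from Condition 6. ∎

**Lemma 4.4 (Completeness).** *If $\mathcal A$ is consistent w.r.t. $\mathcal R$, then it has an $N$-tableau for every $N$.*

*Proof.* Take a model, and round the degrees of all concept and role names down to $G_N$. Call the result $\mathcal I$. Rounding preserves role inclusions. It also preserves transitivity: if $a\otimes b\le c$, then the $\otimes$-product of the rounded $a$ and $b$ is an element of $G_N$ that is at most $c$. By Lemma 3.3, $\mathcal I$ satisfies $\mathcal A$ up to $s/N$. All its degrees lie in $G_N$, so all nonempty suprema are attained.

We build the forest together with a map $\pi$ into $\Delta^{\mathcal I}$. The roots are the named elements, and $\pi$ is the identity on them. Let $x$ have depth less than $T$. Choose at most $s\cdot|\mathit{sub}|$ elements that attain the suprema of all existential and number restrictions of $\mathit{sub}$ at $\pi(x)$. Give $x$ one child for each chosen element that is not yet the image of a neighbour of $x$, and map the child to that element. Then $\pi$ is injective on the neighbours of $x$, and their images include all the chosen elements.

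Copy $\mathcal L$, and $\mathcal E$ on pairs of neighbours, from $\mathcal I$ along $\pi$. Condition 4 follows from the two properties of $\pi$ just stated. The other conditions hold because they hold in $\mathcal I$. For Condition 3, note that transitivity of $P$ gives
$$(\exists R.D)^{\mathcal I}(v)\ge(\exists P.D)^{\mathcal I}(v)\ge P^{\mathcal I}(v,v')\otimes(\exists P.D)^{\mathcal I}(v').$$ ∎

**Theorem 4.5.** *The approximate consistency problem for f$_L$-$\mathcal{SHIN}$ ABoxes w.r.t. RBoxes, with number restrictions in unary, can be solved in polynomial space.*

*Proof.* Put $N=3s2^n$. By the two lemmas, it suffices to test whether an $N$-tableau exists. Guess the roots, their labels and the edges between them. Then guess the trees depth first, producing all children of a node at once. Each condition involves only a node and its neighbours, and $T=O(s(n+\log s))$. So polynomial space suffices, and Savitch's theorem (1970) removes the nondeterminism. ∎

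**Lemma 4.6.** *The degree function of every f$_L$-$\mathcal{SHIN}$ concept is LOGCFL-computable.*

*Proof.* Fix $C$ and $\mathcal R$, and put $s=|C|$. Let $F(N,b)$ be the largest $j\le N$ for which the ABox
$$\{(o:A_i)=b_i/N:1\le i\le k\}\cup\{(o:C)\ge j/N\}$$
has an $N$-tableau. The same tableau serves for all smaller $j$. Lemma 4.4 gives $F(N,b)/N\ge f_C(b/N)-1/N$. Lemmas 4.3 and 3.3 give $F(N,b)/N\le f_C(b/N)+3s(s+1)/N$.

An alternating machine tests for a tableau by guessing the children of the current node, checking the conditions, and moving universally to a child. It stores the depth and a constant number of elements of $G_N$, which takes $O(\log N)$ bits. The tableau has bounded branching and depth $O(\log N)$, so the computation tree has size $N^{O(1)}$. Now apply Theorem 2.2. ∎

The same estimates show that $f_C$ does not change if only finite, or only witnessed, interpretations are allowed.

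## 5. Computing with a Single Transitive Role

We now prove the converse of Lemma 4.6 for Lipschitz functions $f$. An interpretation will propose a value $y$ and supply, at every precision, a proof that $y\le f(a)$. A concept $\mathsf{Err}$ will measure the defects of these proofs. To obtain $f$ exactly, we need a *linear* bound $y\le f(a)+M\cdot\mathsf{Err}$ in every interpretation.

### 5.1 Simulating Trees of Real Vectors

**Definition 5.1.** A *system* is a nonempty finite union $W\subseteq([0,1]^m)^{1+r}$ of rational polytopes, where $m,r\ge1$. In a tuple $w=(w^0,\dots,w^r)$, we call $w^0$ the *head*.

A *pseudo-run of depth $D$* from $z\in[0,1]^m$ assigns a tuple $w_x\in W$ to each word $x\in\{1,\dots,r\}^*$ of length at most $D$. Its *error* at the root is the distance from $z$ to the head there. Its error at $xi$ is $\|w_{xi}^0-w_x^i\|$. A *run* assigns tuples to all words and has no errors.

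A transitive role cannot distinguish a child from a later descendant. We overcome this by halving the scale at each level, so that the children dominate the relevant suprema.

**Lemma 5.2.** *Let $W$ be a system, and let each of $Z_1,\dots,Z_m$ be a concept name, $\top$ or $\bot$. There is an f$_L$-$\mathcal S$ concept $\mathsf{Err}$ of quantifier depth two, with a single role $R$, that has the following properties in models of $\mathsf{Trans}(R)$.*

1. *Suppose that degrees are assigned to the names among the $Z_j$, and that there is a run from the resulting vector. Then some model has an element $o$ with these degrees and with $\mathsf{Err}(o)=0$.*
2. *If $\mathsf{Err}(o)<\delta\le4^{-D}$ in some model, then there is a pseudo-run of depth $D$ from $(Z_j(o))_j$ whose error at each $x$ is at most $4^{|x|}\delta$.*

*Proof.* We use Theorem 2.1 to write concepts as piecewise linear expressions. Take fresh names $H'$, $Y'_1,\dots,Y'_m$ and $B_1,\dots,B_r$. Put
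$$H=\min(H',1-H'),\qquad Y_j=\min(Y_j',H).$$
Then $0\le Y_j\le H\le\frac12$ at every element of every interpretation. The *probes* are the concepts $H$, $H+Y_j$ and $2H-Y_j$. Each probe lies between $H$ and $2H$.

Let $V$ be the vector of the concepts in the first row below, for $1\le i\le r$ and $1\le j\le m$. For $w\in W$, let $\Lambda(w)$ be the vector in the second row.

| $V$ | $H$ | $Y_j$ | $\exists R.(B_i\sqcap H)$ | $\exists R.(B_i\sqcap(H+Y_j))$ | $\exists R.(B_i\sqcap(2H-Y_j))$ |
|---|---|---|---|---|---|
| $\Lambda(w)$ | $1$ | $w^0_j$ | $1/2$ | $(1+w^i_j)/2$ | $(2-w^i_j)/2$ |

The set $X=\{\lambda\Lambda(w):0\le\lambda\le\frac12,\ w\in W\}$ is a finite union of rational polytopes. For a suitable integer $\kappa\ge5$, define
$$\mathsf{Loc}=\min(1,\kappa\cdot\mathrm{dist}(V,X)),$$
$$\mathsf{Err}=\min\Big(1,\ 20\max\big(1-2H,\ \max_j|Z_j-2Y_j|,\ \mathsf{Loc},\ \exists R.\mathsf{Loc}\big)\Big).$$

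*Property 1.* Take the domain $\{1,\dots,r\}^*$, with root $o$ and with $R$ the crisp proper-prefix relation. Put $H'(x)=2^{-|x|-1}$ and $Y'_j(x)=H'(x)\,(w_x^0)_j$. Let $B_i$ be $1$ at the words ending in $i$, and $0$ elsewhere. Every probe is at least $H(x)/2$ at $xi$, and at most $H(x)/2$ at all deeper descendants of $x$. So the suprema involving $B_i$ are attained at $xi$. Hence $V(x)=H(x)\Lambda(w_x)$ for all $x$, and $\mathsf{Err}(o)=0$.

*Property 2.* Put $\sigma_t=2^t\delta/20$. Every term of the maximum in $\mathsf{Err}$ is less than $\sigma_0$ at $o$. For $t\le D$ we have $\sigma_t\le2^{-t}/20$.

We choose elements $o_x$, starting with $o$ at the root. Let $d_x$ be the sum of the $R$-costs along the chosen path from $o$ to $o_x$. For $t=|x|$ we maintain
$$\sigma_0+d_x\le\sigma_t,\qquad|H(o_x)-2^{-t-1}|\le\sigma_t.\tag{2}$$
This holds at the root.

Suppose that (2) holds at $x$, and put $\eta=\sigma_t/5$. By transitivity, $\mathsf{Loc}(o_x)<\sigma_0+d_x\le\sigma_t$. So we can choose $\lambda=\lambda_x$ and $w=w_x\in W$ with
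$$\|V(o_x)-\lambda\Lambda(w)\|<\eta.\tag{3}$$
In particular, $\lambda>2^{-t-1}-6\eta\ge0.44\cdot2^{-t}$, and so $\lambda/2-\eta>0$.

Let $t<D$ and fix $i$. By (3) for $\exists R.(B_i\sqcap H)$, there is an element $o'$ with $H(o')-g>\lambda/2-\eta$, where
$$g=(1-R(o_x,o'))+(1-B_i(o'))\ge0.$$
Put $\mu=H(o')-\lambda/2$ and $\mu_j=Y_j(o')-\lambda w_j^i/2$. The choice of $o'$, and (3) for the other two probes, give
$$g-\mu<\eta,\qquad\mu+\mu_j-g<\eta,\qquad2\mu-\mu_j-g<\eta.$$
Add these three inequalities with the weights $(3,1,1)$, $(2,1,1)$, $(1,1,0)$ and $(2,0,1)$. This yields $g<5\eta$, $\mu<4\eta$, $\mu_j<2\eta$ and $g-\mu_j<3\eta$. Since $g\ge0$, we obtain
$$g<5\eta,\qquad|\mu|<4\eta,\qquad|\mu_j|<3\eta.$$

Set $o_{xi}=o'$. Then $d_{xi}\le d_x+5\eta$ and $|H(o')-2^{-t-2}|\le4\eta+3\eta$. Since $\sigma_{t+1}=10\eta$, (2) holds at $xi$.

It remains to bound the errors. Let $\lambda'$ and $w'$ be the choices at $xi$, which satisfy (3) with $2\eta$ in place of $\eta$. Then $|\lambda'-\lambda/2|<6\eta$ and $|\lambda'w'^0_j-\lambda w^i_j/2|<5\eta$. Therefore $\frac\lambda2|w'^0_j-w^i_j|<11\eta$. The error at $xi$ is less than $22\eta/\lambda\le4^t\delta/2$. At the root,
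$$|w_j^0-Z_j|\le|1-2\lambda|+2|\lambda w_j^0-Y_j|+|2Y_j-Z_j|<3\sigma_0\le\delta.$$ ∎

The growth factor $4$ does not depend on $W$. This will let us read the input faster than the errors grow.

### 5.2 Regular Rule Sets

**Definition 5.3.** A *regular rule set* over a finite alphabet $\Gamma$ consists of finite automata $M_0,\dots,M_\rho$, where $\rho\ge1$ and $M_p$ reads the alphabet $\Gamma^{p+1}$. Words of equal length form a *rule* $u_0\leftarrow u_1,\dots,u_p$ if $M_p$ accepts them when they are read in parallel. A word is *derivable* if it is the conclusion of a finite tree of rules with no open premises.

For $\Sigma\subseteq\Gamma$, the rule set *recognizes* the set of derivable words in $\Sigma^+$. A *chain* is a sequence of rules in which each conclusion after the first is a premise of the preceding rule. The rule set has *height* $h$ if, for all $n\geq1$, every chain on words of length $n$ has at most $h(n)$ rules.

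**Lemma 5.4.** *Let $Q\subseteq\Sigma^+$ and $Q'=\{u\#1^{256^{|u|}}:u\in Q\}$. If $Q'$ is in LOGCFL, then $Q$ is recognized by a regular rule set of height $n$. If $Q'$ is in P, then $Q$ is recognized by one of height $2^{O(n)}$.*

*Proof.* Let $Q'$ be in LOGCFL, and take circuits as in Theorem 2.2. For $|u|=n$, the circuit for the padded word has size $2^{O(n)}$ and depth $O(n)$. So its gates can be named by words of length $n$ over a fixed alphabet. Consider the following tests on $u$ and gate names:

- $g$ is the output gate;
- $g$ is an input literal that is true on the padded word;
- $g$ is an OR gate with input $g'$;
- $g$ is an AND gate with inputs $g',g''$.

Each test takes space $O(n)$. Over a larger alphabet, it is performed by a deterministic machine with exactly $n$ tape cells. Its configurations are words of length $n$, and its one-step relation is regular.

Write the statements $\mathsf{Gate}(u,g)$ and $\mathsf{Reach}(v,v')$, for configurations $v,v'$, as words of length $n$ with two tracks. Use a separate alphabet for each kind of statement. The rules are the following.

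- $\mathsf{Reach}(v,v')$ has a rule without premises if $v'$ equals $v$ or follows it in one step.
- $\mathsf{Reach}(v,v'')\leftarrow\mathsf{Reach}(v,v'),\mathsf{Reach}(v',v'')$.
- The four tests, in order, allow us to derive $u$ from $\mathsf{Gate}(u,g)$, and to derive $\mathsf{Gate}(u,g)$ from nothing, from $\mathsf{Gate}(u,g')$, or from $\mathsf{Gate}(u,g')$ and $\mathsf{Gate}(u,g'')$. Each such rule has an extra premise $\mathsf{Reach}(v,v')$, where $v$ is the initial configuration of its test and $v'$ is accepting.

These rules are regular and recognize $Q$. By repeatedly halving computations, every $u\in Q$ has a derivation with at most $cn$ rules on each branch, for a constant $c$.

Next, make each partial derivation with at most $c$ rules per branch into a single rule, whose premises are its open leaves. There are finitely many shapes, and regular relations are closed under intersection, projection and union. So the new rules are regular, and $n$ of them per branch suffice.

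Finally, add a track with a unary counter $1^j0^{n-j}$. Require $j\ge1$ in the conclusion of a rule and $j-1$ in its premises. Identify each letter of $\Sigma$ with the letter that has $1$ on the new track. The result recognizes $Q$ and has height $n$.

Now let $Q'$ be in P. Then $Q$ is accepted by an alternating machine in linear space (Chandra, Kozen & Stockmeyer, 1981), and hence by one with $n$ cells. Derive $u$ from its initial configuration, an existential configuration from one successor, a universal configuration from all its successors, and an accepting configuration from nothing. For a large constant $c$, fewer than $c^n$ rules per branch suffice. Add a counter as before, now with $n$ digits in base $c$ and starting at $c^n-1$. ∎

### 5.3 Verifying a Bound in the Presence of Errors

**Lemma 5.5.** *Let $f:[0,1]^k\to[0,1]$ be Lipschitz and $\mathcal K$-computable. There are a system $W$, an integer $c\ge1$, a function $h$, and vectors $z(a,y)$ for $(a,y)\in[0,1]^{k+1}$, with the following properties. Each coordinate of $z(a,y)$ is a fixed one of $0,1,a_1,\dots,a_k,y$. If $\mathcal K$ is LOGCFL, then $h(n)=n$. Moreover:*

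1. *If $y\le f(a)$, then there is a run from $z(a,y)$.*
2. *Let $n\ge1$. Suppose that a pseudo-run of depth $2n+h(n)+1$ from $z(a,y)$ has error at most $\min(4^{|x|}256^{-n-1},\,4^{-n-3})$ at each $x$. Then $y\le f(a)+c\,256^{-n}$.*

*Proof.* *The language.* Let $\Sigma=\{0,\dots,255\}^{k+1}$. For a word $u=\gamma_n\cdots\gamma_1$, put $N=256^n$ and
$$\mathrm{val}(u)=\sum_{t=1}^n\gamma_t256^{-t}=(b/N,\,j/N).$$
Take $F$ from Definition 2.3. Let $Q$ consist of the words with $j\le F(N,b)+c_0$, where the integer $c_0$ exceeds the sum of the Lipschitz constant and the constant of that definition. Then:

(i) If $y\le f(a)$ and $(a,y)\in\mathrm{val}(u)+[0,1/N]^{k+1}$, then $u\in Q$.

(ii) If $u\in Q$ and $\|(a,y)-\mathrm{val}(u)\|\le2/N$, then $y\le f(a)+c/N$, for a constant $c$.

The padded version of $Q$ is in $\mathcal K$. Let $M_0,\dots,M_\rho$ be the rule set that Lemma 5.4 provides, with alphabet $\Gamma$, height $h$ and disjoint state sets.

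*Codes.* For $\gamma\in\Gamma$ and $v\in[0,1]^\Gamma$, put $\gamma\cdot v=(2\mathbf e_\gamma+v)/3$, where $\mathbf e_\gamma$ is the unit vector. Extend this to words by $(\gamma u)\cdot v=\gamma\cdot(u\cdot v)$. Put
$$\mathrm{code}(u)=u\cdot0,\qquad\mathrm{box}(u)=u\cdot[0,1]^\Gamma.$$
Then
$$\mathrm{dist}(\mathrm{code}(u),\mathrm{box}(u'))\ge3^{-|u'|}\quad\text{unless $u'$ is a prefix of $u$.}\tag{4}$$
To see this, cancel the longest common prefix, which multiplies distances by at most $3^{|u'|-1}$. If $\gamma$ is the next letter of $u'$, then the $\gamma$-coordinate is at least $\frac23$ on the remaining box and at most $\frac13$ in the remaining code.

*The system.* A vector consists of a *mode*, written as a unit vector, a component in $[0,1]^{k+1}$, and $\rho+1$ components in $[0,1]^\Gamma$. The modes are $\mathsf{in}$, $\mathsf{claim}$, $\mathsf{idle}$ and the states of the automata. Components that are not displayed are $0$. Put $r=\rho+1$. We write tuples as $w^0\to w^1,w^2,\dots$, and fill missing places with $\mathsf{idle}$. The system $W$ consists of the following tuples, where $\alpha$, $v$ and the $v_i$ range over their cubes.

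- **(W1)** $\mathsf{in}(\frac{\gamma+\alpha}{256},v)\to\mathsf{in}(\alpha,\gamma\cdot v),\ \mathsf{claim}(\gamma\cdot v)$, for $\gamma\in\Sigma$.
- **(W2)** $\mathsf{claim}(v_0)\to q(v_0,\dots,v_p),\ \mathsf{claim}(v_1),\dots,\mathsf{claim}(v_p)$, for $q$ initial in $M_p$.
- **(W3)** $q(\gamma_0\cdot v_0,\dots,\gamma_p\cdot v_p)\to q'(v_0,\dots,v_p)$, for each transition of $M_p$ from $q$ to $q'$ on $(\gamma_0,\dots,\gamma_p)$.
- **(W4)** $q(0,\dots,0)\to\mathsf{idle}$, for $q$ final.
- **(W5)** $\mathsf{idle}\to\mathsf{idle}$.

This is a finite union of rational affine images of cubes. Put $z(a,y)=\mathsf{in}((a,y),0)$.

*Property 1.* Use (W1) along the leftmost branch to read a base-256 expansion of $(a,y)$. The claims created along this branch are codes of words that lie in $Q$, by (i). Below each claim, follow a derivation with (W2). Follow an accepting computation for each of its rules with (W3) and (W4).

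*Property 2.* Put $\theta=4^{-n-3}$, so that $5\theta<3^{-n-1}$. All errors are at most $\theta<1$, so every head has the prescribed mode. Say that a node *asserts* a word $u\in\Gamma^n$ if its head is $\mathsf{claim}(v)$ with $\|v-\mathrm{code}(u)\|\le3\theta$.

The first $n$ nodes of the leftmost branch use (W1), say with digits $\gamma_1,\dots,\gamma_n$. Put $u^*=\gamma_n\cdots\gamma_1$. An error at depth $t$ affects the input with weight $256^{-t}$. Hence
$$\|(a,y)-\mathrm{val}(u^*)\|\le256^{-n}+\sum_{t\ge0}256^{-t}\,4^t\,256^{-n-1}\le2\cdot256^{-n}.$$
By (ii), it suffices to show that $u^*$ is derivable. Each map $v\mapsto\gamma\cdot v$ divides distances by $3$, so the accumulated error in the code is at most $\theta(1+\frac13+\cdots)=\frac32\theta$. Thus the node $1^{n-1}2$, at depth $n$, asserts $u^*$.

**Claim.** *If $x$ asserts $u$ and $|x|\le n+h(n)$, then there is a rule $u\leftarrow u_1,\dots,u_p$ whose premises are asserted by children of $x$.*

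The tuple at $x$ has the form (W2), with vectors $v_0,\dots,v_p$. Follow first children from $x$ until (W4) is used, or until (W3) has been used $n+1$ times. This stays within the depth of the pseudo-run. Let $u_0,\dots,u_p$ be the words read by the transitions. By the same geometric sum, each $v_i$ is within $\frac32\theta$ of $\mathrm{box}(u_i)$. If (W4) was reached, then $v_i$ is within $\frac32\theta$ of $\mathrm{code}(u_i)$.

So $\mathrm{code}(u)$ is within $\frac92\theta$ of $\mathrm{box}(u_0)$, and $u_0$ is a prefix of $u$ by (4). In particular $|u_0|\le n$, so (W4) was reached. Then $\mathrm{code}(u_0)$ is within $\frac92\theta$ of $\mathrm{code}(u)\in\mathrm{box}(u)$, and $u$ is a prefix of $u_0$. Thus $u_0=u$, and $M_p$ accepts $(u,u_1,\dots,u_p)$. The head at the child for $v_i$ is within $\theta+\frac32\theta$ of $\mathsf{claim}(\mathrm{code}(u_i))$. This proves the claim.

Apply the claim repeatedly, starting from $u^*$. If this reached depth $n+h(n)$, one more application would give a chain of $h(n)+1$ rules. So every branch ends earlier, in a rule without premises, and $u^*$ is derivable. ∎

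### 5.4 The Characterization

**Theorem 5.6.** *For $k\ge0$ and $f:[0,1]^k\to[0,1]$, the following are equivalent.*

1. *$f$ is the degree function of an f$_L$-$\mathcal{SHIN}$ concept w.r.t. an RBox.*
2. *$f$ is the degree function of an f$_L$-$\mathcal S$ concept of quantifier depth two with a single, transitive role.*
3. *$f$ is Lipschitz and LOGCFL-computable.*

*The same functions arise as greatest lower bounds. In 2, the concept can be chosen so that the supremum is always attained.*

*Proof.* Clearly 2 implies 1. Lemmas 3.3 and 4.6 show that 1 implies 3.

Assume 3, and take $W$, $c$ and $z$ from Lemma 5.5. Let $A_0$ be a fresh name. Obtain $Z$ from $z(a,y)$ by replacing $0,1,a_i,y$ with $\bot,\top,A_i,A_0$. Take $\mathsf{Err}$ from Lemma 5.2, put $M=256^2c$, and let
$$C=\max(0,\ A_0-M\cdot\mathsf{Err}).$$
The first properties of the two lemmas give a model with $A_i(o)=a_i$, $A_0(o)=f(a)$ and $\mathsf{Err}(o)=0$. There $C(o)=f(a)$.

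Now take any model and any element $o$ with $A_i(o)=a_i$. Put $y=A_0(o)$ and $\varepsilon=\mathsf{Err}(o)$. We must show that $y\le f(a)+M\varepsilon$. This is trivial if $\varepsilon\ge256^{-2}$.

Otherwise, let $n\ge1$ satisfy $\varepsilon<256^{-n-1}$. Apply Lemma 5.2 with $\delta=256^{-n-1}$ and $D=3n+1$. Since $4^D\delta=4^{-n-3}$, the resulting pseudo-run meets the hypothesis of Lemma 5.5. Hence $y\le f(a)+c\,256^{-n}$. If $\varepsilon=0$, let $n$ tend to infinity. If $\varepsilon>0$, take the largest such $n$. Then $\varepsilon\ge256^{-n-2}$, so $c\,256^{-n}\le M\varepsilon$. Thus $f_C=f$.

The statement about greatest lower bounds follows because the class in 3 is closed under $f\mapsto1-f$. ∎

**Example 5.7.** The functions $a_1a_2$, $\sin a_1$ and $e^{-a_1}$ are Lipschitz. They can be approximated to within $1/N$ in space $O(\log N)$, using fixed-point arithmetic and power series. So all three are degree functions. Likewise, the Leibniz series shows that some concept has greatest lower bound exactly $\pi/4$ when the knowledge base consists of one transitivity axiom.

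**Corollary 5.8.** *The approximate consistency problem for f$_L$-$\mathcal{SHIN}$, with number restrictions in unary, is PSPACE-complete. There is a fixed f$_L$-$\mathcal S$ concept $C$ such that hardness holds for ABoxes $\{(o:A_1)=q,\ (o:C)\ge q'\}$ w.r.t. one transitivity axiom.*

*Proof.* Let $Q\subseteq\{0,1\}^*$ be PSPACE-complete and decidable in linear space. The open intervals removed in the construction of the Cantor set are indexed by binary words. The interval $J_u$ has length $3^{-|u|-1}$.

Let $f(a)$ be the distance from $a$ to the complement of $\bigcup_{u\in Q}J_u$. This function is 1-Lipschitz. It can be approximated to within $1/N$ in space $O(\log N)$, since only words of length at most $\log_3N$ matter. Take $C$ from Theorem 5.6.

Given $u$, let $q$ be the midpoint of $J_u$, and let $q'$ be half its length. If $u\in Q$, then $f(q)=q'$ and the ABox is consistent. Otherwise $f$ vanishes on $J_u$, and the ABox is not $4^{-|u|-2}$-consistent. The upper bound is Theorem 4.5. ∎

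## 6. Adding the Universal Role and Changing the Norm

In crisp $\mathcal{SHIN}$, a transitive super-role can stand in for the universal role. Example 4.1 shows that such a role loses force along paths in f$_L$-$\mathcal{SHIN}$. We therefore consider a true universal role, through concepts $\exists\mathsf u.D$ of size $|D|+1$ and degree $\sup_yD^{\mathcal I}(y)$. The concept $\forall\mathsf u.(\neg C\sqcup D)$ then gives the degree of the GCI $C\sqsubseteq D$.

**Theorem 6.1.** *With the universal role, f$_L$-$\mathcal{ALC}$ and f$_L$-$\mathcal{SHIN}$ have the same degree functions. They are exactly the Lipschitz P-computable functions.*

*Proof.* *Upper bound.* Fix $C$ and $\mathcal R$. Lemma 3.3 still holds. By rounding, the largest degree $F(N,b)/N$ of $C$ over $G_N$-valued models with input $b/N$ is within $|C|/N$ of $f_C(b/N)$.

Consider forests of unrestricted depth in which only parents and children are neighbours. Require Conditions 1–4 of Definition 4.2 at all nodes, the same bound on branching, and $\mathcal L(x,\exists\mathsf u.D)=\max_y\mathcal L(y,D)$. Then $j\le F(N,b)$ if and only if some such forest has a root with input $b/N$ at which $C$ has degree at least $j/N$. For one direction, unravel as in Lemma 4.4, starting separately from the given element and from a witness of each $\exists\mathsf u.D$. For the other, use the construction and the induction of Lemma 4.3 with $e=0$.

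To test for such a forest, try all $N^{O(1)}$ assignments of degrees to the concepts $\exists\mathsf u.D$. A *star* consists of a centre, an optional parent and the children of the centre, with their labels and edges. There are $N^{O(1)}$ stars. Keep those whose centre satisfies Conditions 1–4, carries the assigned degree of each $\exists\mathsf u.D$, and gives $D$ at most that degree. Repeatedly delete a star if one of its labelled centre–child edges is not the parent–centre edge of a remaining star. The forest exists exactly if the remaining stars without a parent include the required root and a witness for each $\exists\mathsf u.D$. This takes time $N^{O(1)}$.

*Lower bound.* Take $W$ from Lemma 5.5, and $Z$ as in Theorem 5.6. Use fresh names $Y_j$ and roles $R_1,\dots,R_r$. Put
$$V=(Y_j,\ \exists R_i.\top,\ \exists R_i.Y_j,\ \exists R_i.\neg Y_j)_{i,j},\qquad X=\{(w_j^0,\ 1,\ w_j^i,\ 1-w^i_j)_{i,j}:w\in W\}.$$
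Define $\mathsf{Loc}$ from $V$ and $X$ as before, and put
$$\mathsf{Err}=\min\big(1,\ 3\max(\max_j|Z_j-Y_j|,\ \exists\mathsf u.\mathsf{Loc})\big).$$
A run gives a model with $\mathsf{Err}=0$ at the root, in which $R_i$ leads to the $i$-th child.

Conversely, let $\mathsf{Err}(o)<\delta\le1$. At every element, $V$ is at distance less than $\delta/3$ from the point of $X$ given by some tuple $w$. The element then has an $R_i$-successor of degree greater than $1-\delta/3$. At this successor, each $Y_j$ is within $2\delta/3$ of $w_j^i$. We obtain pseudo-runs of every depth with all errors at most $\delta$. For $\delta=256^{-n-1}$, they meet the hypothesis of Lemma 5.5. The proof ends as for Theorem 5.6. ∎

Finally, we show that Theorem 4.5 does not extend to the other two basic norms unless PSPACE = EXPTIME.

**Proposition 6.2.** *Let $*$ be a t-norm with $a*b\ge ab$, such as the minimum or the product. Use $*$ in place of $\otimes$ throughout Section 3, and keep the negation $1-a$. Then approximate consistency is EXPTIME-hard, even without inverse roles and number restrictions.*

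*Proof.* Satisfiability of a name $A$ w.r.t. a crisp $\mathcal{ALC}$ TBox with one role $R$ is EXPTIME-hard (Schild, 1991). By naming subconcepts, we may assume that every axiom is $D\sqsubseteq\bot$, where $D$ has one of the forms
$$L_1\sqcap L_2\sqcap L_3,\qquad L_1\sqcap\exists R.L_2,\qquad L_1\sqcap\neg\exists R.L_2,$$
with literals $L_i$. Let there be $m$ names. Take the RBox $\{R\sqsubseteq U,\mathsf{Trans}(U)\}$. Assert $(o:A)\ge1$, and assert $(o:D)\le0$ and $(o:\exists U.D)\le0$ for each axiom. A crisp model of the TBox with an instance of $A$ gives a model of this ABox.

Conversely, suppose that the ABox holds up to $\varepsilon=2^{-m-4}$. The *type* of an element is the set of names with degree at least $\frac12$ there. Let $X_t$ consist of $o$ and all $x$ with $U(o,x)\ge1-5\varepsilon t$. For $t\le2^m$ and $x\in X_t$, every $D$ satisfies $D(x)\le2\varepsilon<\frac18$.

It follows that the type of $x$ satisfies the axioms of the first form. If $R(x,y)\ge\frac12$, then the types of $x$ and $y$ are compatible with the axioms of the second form. For an axiom of the third form with $L_1$ true in the type of $x$, we have $(\exists R.L_2)(x)\ge1-4\varepsilon$. So some $y$ has $R(x,y)\geq 1-5\varepsilon$ and $L_2(y)\ge1-5\varepsilon$. This $y$ lies in $X_{t+1}$.

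By induction on $i$, the types of the elements of $X_{2^m-i}$ survive $i$ rounds of the usual type elimination. That procedure stabilizes within $2^m$ rounds. So the type of $o$ is never eliminated, and $A$ is satisfiable. ∎

## 7. Related Work

Our tableau conditions adapt those of Stoilos et al. (2007), which build on the propagation rules of Horrocks and Sattler (1999). For Łukasiewicz $\mathcal{ALC}$ without GCIs, Hájek (2005) proved decidability, and Straccia (2005a) computed best bounds by mixed integer programming. Those bounds are rational for rational inputs. Theorem 5.6 shows how much one transitivity axiom adds.

Undecidability with GCIs was established by Baader and Peñaloza (2011) for the product norm and by Cerami and Straccia (2013) for the Łukasiewicz norm. Borgwardt, Distel and Peñaloza (2015) extended it to large families of logics. The closest predecessor of Section 5 is the undecidability theorem of Vidal (2021), which shows that a transitive relation can carry computations in its degrees under exact constraints. Theorem 5.6 requires, in addition, a linear error bound for all approximate models and a matching upper bound.

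Decidability has been obtained by allowing only finitely many degrees (Bobillo & Straccia, 2011; Borgwardt & Peñaloza, 2013), by using Gödel semantics (Borgwardt & Peñaloza, 2017), and by restricting the Łukasiewicz connectives to constant shifts (Gebhart, Schröder & Wild, 2025). Approximation by finite Łukasiewicz chains is also familiar; see Esteva, Godo and Rodríguez (2017) for the modal case. Rounding alone leaves exponentially many labels and, with blocking, exponentially long branches. The polynomial depth bound comes from the discounting in Lemma 4.3.

Several ideas come from other areas. Definition 3.1 follows the $\delta$-decision problems of Gao, Avigad and Clarke (2012). De Alfaro, Henzinger and Majumdar (2003) build discounting into the semantics of temporal logic, whereas we apply it to models of an unchanged logic. Cantor codes for words are used by Siegelmann and Sontag (1995), and computation under perturbations was studied by Asarin and Bouajjani (2001). The halving of computations in Lemma 5.4 is due to Savitch (1970).

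Theorem 5.6 can be read as a counterpart of McNaughton's theorem for transitive roles. By comparison, adding fixed points to Łukasiewicz terms still gives piecewise linear functions (Mio & Simpson, 2017). Describing the values of a finite formalism by a computability condition is in the spirit of Hochman and Meyerovitch (2010). We know of no earlier characterization of this kind for a fuzzy DL with transitive roles.

## 8. Conclusions and Future Work

Under the Łukasiewicz norm and without a TBox, the constructors of $\mathcal{SHIN}$ can be handled to any prescribed tolerance by a tableau that stops at a fixed depth. With number restrictions in unary, this takes space polynomial in the input and in the number of bits of precision. The degree functions of the logic are exactly the Lipschitz LOGCFL-computable functions, and one transitive role produces all of them. With a universal role, they are exactly the Lipschitz P-computable functions.

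The discounting argument uses the forest shape of tableaux and the additivity of costs. It does not cover nominals, or the combination of Łukasiewicz constructors with sup-min transitivity. Determining the degree functions in those two cases is the natural next step.
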